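# Public Unlabelled Data Make Every Finite-Label Prediction-Powered Estimator Private at Logarithmic Label Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference combines a few labelled records with many unlabelled ones. When the labelled records are sensitive, one can derive a private method for the task at hand, or impute through a private conformal predictor and accept an error that need not vanish. We prove a general alternative. Suppose that labels lie in a finite set $\mathcal Y$, covariates lie in a finite set of any size, and polynomially many unlabelled covariates from the same population are public. Then every estimator that uses $n$ labels has a pure $\varepsilon$-differentially private counterpart that uses $O(n\log(n|\mathcal Y|/\xi)/\varepsilon)$ labels, for $\varepsilon\le1$. Both the covariate and the label of each labelled record are protected.

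On parameter spaces of diameter at most one, and at every distribution, squared Euclidean risk at most doubles and risk in an arbitrary metric grows by at most a logarithmic factor, in both cases up to an additive $\xi$. Neither sample size depends on the covariate space or on the dimension of the parameter. At constant $\xi$ the label overhead is optimal in the worst case, and without unlabelled data no such bound is possible. The result is information-theoretic: we do not give an efficient algorithm.

## 1 Introduction

Prediction-powered inference (Angelopoulos et al., 2023) uses a predictive model and abundant unlabelled data to get more out of scarce labels. In medicine and the social sciences, the labelled records are often also the sensitive ones. Csillag et al. (2025) asked for a single method that gives prediction-powered procedures guarantees such as privacy, so that these need not be derived task by task. Their answer imputes labels through a conformal set predictor $C$, and is private whenever the calibration of $C$ is.

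That generality has a statistical price. By their Proposition 2.4, the length of the interval for a mean includes the average width of the imputed sets and a multiple of the miscoverage rate $\mathrm{Err}(C)$. When labels are noisy, no amount of data makes both terms small. This leaves open the underlying question: *can an arbitrary prediction-powered estimator be made private while keeping its accuracy, and how many more labels does that take?*

In this paper we answer the question for finite label sets and public unlabelled data. The number of labels grows by a factor of order $\log(n|\mathcal Y|)/\varepsilon$, and this order is sharp.

The covariates are the difficulty. An estimator may depend on arbitrary relations among them, and in a large space no private covariate need ever appear in the public sample. Nevertheless, the covariate space enters none of our bounds.

**Our contributions**

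- We privatize an arbitrary estimator, with a risk comparison that holds at every distribution (Theorem 2.1). Gains from a good predictor, sparsity or smoothness therefore carry over. The losses must be bounded, and the public sample size is a large polynomial in $n$.
- We prove a replacement lemma. For any statistic, with high probability *every* subset of the private records can be replaced by suitably labelled public covariates without lowering the statistic (Lemma 2.3). This turns conformal e-values into low-sensitivity ones with almost no loss of log-growth (Proposition 2.4).
- We show that the label overhead is necessary even when the covariate distribution is known, and that $\Omega(n)$ unlabelled points are necessary (Proposition 2.7).

### 1.1 Related work

**Prediction-powered inference with privacy.** Csillag et al. (2025) build on the private prediction sets of Angelopoulos et al. (2021). Their method is cheap and serves estimands chosen after calibration. Ours needs the estimator, or a list of estimators, in advance, and removes the error floor.

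**Black-box privatization.** Subsample-and-aggregate (Nissim et al., 2007; Smith, 2011) and its refinements (Steinke & Steinke, 2025) privatize arbitrary real-valued statistics. For vector outputs, standard aggregation pays for the dimension, as does the reduction from robustness of Asi et al. (2023). Afzali et al. (2026) give a general reduction for distribution learning under approximate privacy. For linear queries, Nikolov (2023) and Fitzsimons (2026) obtain pure privacy at an overhead of $\log|\mathcal X\times\mathcal Y|/\varepsilon$, where $\mathcal X$ is the covariate space.

**Public unlabelled data.** Public data remove the dependence on $\mathcal X$ in PAC learning (Beimel et al., 2013; Alon et al., 2019; Hopkins et al., 2022) and in query release (Bassily et al., 2020). The learning results label the public points in all possible ways and then select a candidate privately by its empirical loss. A general estimator has no such loss. Selecting among $|\mathcal Y|^n$ candidates by votes of disjoint batches takes order $n^2\log|\mathcal Y|/\varepsilon$ labels. We reduce this to nearly linear in $n$.

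**Ideas that we use.** Our release is an exponential mechanism (McSherry & Talwar, 2007) that nearly solves an information bottleneck problem (Tishby et al., 1999). Mir (2012) linked rate-distortion optima to the exponential mechanism, and Dimitrakakis et al. (2014) showed that posterior sampling can be private. The relation between bottlenecks and strong data processing is known (Anantharam et al., 2013). We also use:

- conformal e-values (Vovk, 2020);
- a distance-penalized envelope, as in Fitzsimons (2026);
- a branching count in the style of Erdős & Lovász (1975);
- a pigeonhole argument in the style of the pinning lemma (Montanari, 2008).

## 2 Method

We first state the main theorem and then develop its ingredients.

Throughout, $\mathcal X$ and $\mathcal Y$ are finite, $|\mathcal Y|\ge2$, and logarithms are natural. Labelled records are i.i.d. from a law $P$ on $\mathcal X\times\mathcal Y$. Unlabelled covariates are i.i.d. from its marginal $\mu$, independently of the records. Two labelled samples are *neighbours* if they differ in one record. An estimator is *$\varepsilon$-private* if, for every value of the unlabelled sample, passing to a neighbouring labelled sample multiplies the probability of any output event by at most $e^\varepsilon$. We write $\mathbb I$ for mutual information.

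**Theorem 2.1.** *Let $(\Theta,d)$ be a compact metric space. Let $\hat\theta$ be any $\Theta$-valued, possibly randomized estimator that uses $n$ labelled and $N_0$ unlabelled points. Let $\varepsilon\in(0,1]$ and $c,\xi\in(0,1/2]$, and take*

$$m\ \ge\ \frac{48\,n}{c\,\varepsilon}\log\frac{50\,n|\mathcal Y|}{\xi},\qquad t=\left\lceil\frac{\log\big(4n\xi^{-2}\log|\mathcal Y|\big)}{\log(1/c)}\right\rceil .$$

*In each case below there is an $\varepsilon$-private estimator $\tilde\theta$ that uses $m$ labelled points and*

$$N=N_0+O\big(n^7c^{-2}\xi^{-15}\log^5(n|\mathcal Y|/\xi)\big)$$

*unlabelled points, and that satisfies the stated inequality for every $P$ and every $\theta\in\Theta$.*

*(a) If $\Theta$ is a convex subset of a Euclidean space and has diameter at most 1, then*
$$\mathbb E_P\|\tilde\theta-\theta\|^2\le\frac1{1-c}\,\mathbb E_P\|\hat\theta-\theta\|^2+\xi .$$

*(b) If $\Theta$ has diameter at most 1, then*
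$$\mathbb E_P\,d(\tilde\theta,\theta)\le(2t+1)\,\mathbb E_P\,d(\hat\theta,\theta)+\xi .$$

*(c) If $\rho\ge0$ is fixed in advance, then*
$$\mathbb P_P\big[d(\tilde\theta,\theta)>(2t+1)\rho\big]\le(2t+1)\,\mathbb P_P\big[d(\hat\theta,\theta)>\rho\big]+\xi .$$

Since $\theta$ is arbitrary, it can be any estimand $\theta(P)$, and no model is assumed. With $c=1/2$, the factor $2t+1$ is logarithmic. Alternatively, any fixed $t$ can be had with $1/c$ of order $(n\xi^{-2}\log|\mathcal Y|)^{1/t}$.

**Remark 2.2.** Suppose that $\Theta$ is finite, has diameter at most 1, and that $\sqrt d$ embeds isometrically in a Euclidean space. This holds for the 0–1, Hamming and $\ell_1$ losses. Apply (a) with $c=1/2$ on the convex hull of the embedded set and round to the nearest point. Rounding at most doubles the Euclidean error, so $\mathbb E\,d(\tilde\theta,\theta)\le8\,\mathbb E\,d(\hat\theta,\theta)+4\xi$.

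The construction uses the parameters

$$\zeta=(\xi/50)^3,\quad q=n|\mathcal Y|/\zeta,\quad R=20n\log q,\quad\lambda=8\log q,$$
$$a=\lceil(2nR/\zeta)^2\rceil,\quad K=\lceil R/\zeta\rceil,\quad b=t(n+Ka),\quad M=\lceil(R/(c\zeta))^2\rceil .$$

### 2.1 Warmup: replacing private records by public ones

A *batch* is an element of $(\mathcal X\times\mathcal Y)^n$. A random batch $T$ is *tilted* if it has a density $\psi$ with respect to $P^n$ such that $\psi(T')\le e\,\psi(T'')$ for all neighbours $T',T''$. An i.i.d. batch remains tilted after conditioning on the output of a 1-private mechanism.

Let $f$ be a real function of a batch, and let $W'\in\mathcal X^a$ be a pool of public covariates. For $I\subseteq[n]$, let $f_I(T,W')$ be the largest value of $f$ obtained by replacing the records in $I$ with distinct entries of $W'$, labelled arbitrarily. Thus $f_\emptyset=f$, and $f_I$ does not depend on the records in $I$.

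**Lemma 2.3.** *Let $T$ be tilted, and let $W'\sim\mu^a$ be independent of $T$, with $a\ge6n^2$. For any $f$, with probability at least $1-6n^2/a$,*
$$f_I(T,W')\ge f(T)\qquad\text{for all }I\subseteq[n].$$

*Proof.* Call $I$ *bad* if $f_I<f(T)$. If a bad set exists, then an inclusion-minimal one exists, and it is nonempty.

Fix $I$ with $|I|=s\ge1$. Shuffle the covariates of the records in $I$ together with $W'$ into a list of length $s+a$. Let $H$ be the set of places occupied by the private covariates.

For a set $D$ of fewer than $s$ places, consider the batches that agree with $T$ outside $I$ and fill $I$ from distinct places outside $D$, with arbitrary labels. Choose one that maximizes $f$, breaking ties by a fixed rule, and let $\beta(D)$ be the set of $s$ places it uses. The map $\beta$ depends only on the list and on the records $T_{-I}$ outside $I$.

Suppose that $I$ is a minimal bad set and that $D\subsetneq H$. The records corresponding to $D$ form a proper subset of $I$, which is not bad. So the maximum defining $\beta(D)$ is at least $f(T)$. Since $I$ is bad, the maximizer cannot use pool entries only. Hence $\beta(D)$ meets $H\setminus D$.

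It follows that $H$ can be built from the empty set in $s$ steps, each adding an element of $\beta(D)$ to the current set $D$. So $H$ belongs to a family of at most $s^s$ sets determined by the list and $T_{-I}$.

Under $P^n$, the set $H$ is uniform given the list and $T_{-I}$. Under the tilted law, the conditional density of $T_I$ given $T_{-I}$ is at most $e^s$. The probability that some set is bad is therefore at most

$$\sum_{s=1}^n\binom ns\frac{e^ss^s}{\binom{a+s}s}\le\sum_{s=1}^n\Big(\frac{ens}a\Big)^s\le\frac{2en^2}a\le\frac{6n^2}a.\qquad\square$$

For a single record this is the usual conformal rank argument. The lemma handles all $2^n$ subsets with a pool of quadratic size.

### 2.2 Stable conformal e-values

A *conformal e-variable of size $k$* is a function $f(T,W)\ge0$ of a batch $T$ and covariates $W\in\mathcal X^k$ with the following property: $\mathbb Ef\le1$ whenever the $n+k$ covariates are exchangeable and the labels are i.i.d. uniform and independent of them. It measures evidence about which points are labelled and what their labels are.

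We call $f$ *stable* if $|\log f|\le R$ and $\log f$ changes by at most $\lambda$ between neighbouring batches.

**Proposition 2.4.** *Let $f\le e^R$ be a conformal e-variable of size $k$. There is a stable conformal e-variable $g$ of size $k+a$ such that*
$$\mathbb E\log g(T,w,W')\ge\mathbb E\log f(T,w)-3\zeta$$
*for every $P$, every $w\in\mathcal X^k$, every tilted batch $T$ and an independent $W'\sim\mu^a$.*

Up to clipping and rescaling, $g$ is

$$g_0=\min_{I\subseteq[n]}\ \max_{J\supseteq I}\ e^{-\lambda|J\setminus I|}f_J. \tag{1}$$

Each record has only $a|\mathcal Y|$ possible replacements, so a penalty $\lambda$ of logarithmic size preserves validity. This is where $\mathcal X$ drops out of the privacy cost.

### 2.3 The private release

By a minimax argument, it suffices to treat a finitely supported prior on pairs $\omega=(P,\theta)$. Given $\omega$, let $S\sim P^m$ be the private sample. Let $U_j$ be the first $N_0+n+jb$ points of a public i.i.d. stream from $\mu$.

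A *design of level $j\ge1$* consists of a finite set $\mathcal V$ and, for each value $u$ of $U_j$:

- a probability vector $\pi(\cdot\mid u)$ on $\mathcal V$;
- stable conformal e-variables $g_{v,u}$ of size $ja$, for $v\in\mathcal V$.

Its *score* and *value* are

$$G_v=\mathbb E\big[\log g_{v,U_j}(T,W)\,\big|\,S,U_j,\omega\big],\qquad\Gamma=c\,\mathbb E\log\sum_v\pi(v\mid U_j)\,e^{G_v/c}.$$

Here $T$ is a uniformly random ordered subsample of $n$ records of $S$, drawn without replacement, and $W\sim\mu^{ja}$ is fresh. The *ideal release* $V$ is drawn with probability proportional to $\pi(v\mid U_j)e^{G_v/c}$. The procedure is:

1. Choose a level and a design of nearly maximal value, as in Proposition 2.5. This uses only the prior.
2. Draw the release, replacing the expectation over $W$ in $G_v$ by an average over $M$ separate public blocks.
3. Compute the estimate from the release and the public stream.

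Let $Z$ be the multiset of all covariates in $T$ and $W$. A variable is *generated from* some others if it is a function of them and of fresh randomness.

**Proposition 2.5.** *There are a level $j\le K$ and a design of that level with the following property. Let $\bar U$ be a prefix of $U_{j+1}$ containing $U_j$, and put $F=(V,\bar U)$. Every variable $A$ generated from $(\omega,F)$ satisfies*
$$\mathbb I(A;T\mid F,Z)\le c\,\mathbb I(A;\omega\mid F)+5\zeta. \tag{2}$$

So after the release, a labelled batch reveals only a fraction $c$ of whatever remains unknown. The inequality still conditions on $Z$, which contains private covariates. The next lemma lets public covariates take their place.

**Lemma 2.6.** *Let $T$ be tilted, and let $W\sim\mu^k$ be independent of $T$, with $k\ge2n^2$. Let $Z^\circ$ be the multiset of $n+k$ i.i.d. draws from $\mu$. The laws of $Z$ and $Z^\circ$ have the same support and are within total variation distance $n/\sqrt k$.*

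Appendix A proves these statements and deduces Theorem 2.1 by applying (2) $t$ times. The iteration uses more public data, but no further private release.

### 2.4 Optimality

**Proposition 2.7.** *Let $n\ge40$. In each case below there is a finite family of laws whose members can be identified from $n$ labelled records, without privacy, with error probability at most $e^{-5}$.*

*(a) Let $D=\lfloor n/5\rfloor$. For one such family, with known $\mu$, every $\varepsilon$-private estimator with error probability at most $1/2$ needs*
$$m\ge\frac D{4\varepsilon}\log\frac{D(|\mathcal Y|-1)}4=\Omega\Big(\frac{n\log(n|\mathcal Y|)}\varepsilon\Big)$$
*labels, however large $N$ is.*

*(b) For every $\mathcal X$ with $|\mathcal X|\ge2$ there is such a family for which, if $N\le n/20$, the same accuracy needs $m\ge\varepsilon^{-1}\log((|\mathcal X|-1)/4)$ labels.*

By Remark 2.2 with $\xi=0.01$, every family of this kind can be identified privately with error probability at most $0.1$ from $O(n\log(n|\mathcal Y|)/\varepsilon)$ labels and enough unlabelled data. The worst-case overhead is thus determined up to a constant.

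## 3 Case Studies

### 3.1 Comparison with conformal imputation

Let $\phi:\mathcal X\times\mathcal Y\to\Theta$, with $\Theta$ as in Theorem 2.1(a). Let $C$ be a fixed public set predictor. Write $\Delta(x)=\operatorname{diam}\phi(x,C(x))$ and $\mathrm{Err}(C)=\mathbb P[Y\notin C(X)]$.

**Corollary 3.1.** *Let $\varepsilon\le1$ and $L=\log(50m^3|\mathcal Y|)$, and suppose that $\varepsilon m\ge96L$. There is an $\varepsilon$-private estimator, using $m$ labelled and $\mathrm{poly}(m,\log|\mathcal Y|)$ unlabelled points, such that for every $P$*
$$\mathbb E\big\|\tilde\theta-\mathbb E\phi(X,Y)\big\|^2\le\frac{384L}{\varepsilon m}\Big(\mathbb E\Delta(X)^2+\mathrm{Err}(C)\Big)+\frac3{m^2}.$$

Set size and miscoverage, which form the error floor of conformal imputation, are now multiplied by a vanishing factor. The bound holds in every dimension.

### 3.2 Many analyses from one release

Suppose that $p$ estimands $\theta_i(P)\in[0,1]$ are listed in advance. Each has its own arbitrary estimator, which uses $n$ labelled and $N_0$ unlabelled points. Assume that, throughout a given model, the $i$th estimator is within $\rho_i>0$ of its target with probability at least $3/4$.

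**Corollary 3.2.** *Let $\varepsilon\le1$ and $\alpha\le1/2$. Put $L_1=\log(pn|\mathcal Y|/\alpha)$ and $L_2=\log(nL_1|\mathcal Y|/\alpha)$. One $\varepsilon$-private release gives simultaneous $(1-\alpha)$-confidence intervals of half-widths $O(L_2\rho_i)$, valid throughout the model. It uses $O(nL_1L_2/\varepsilon)$ labelled points and $O(L_1N_0)+\mathrm{poly}(n,L_1,1/\alpha)$ unlabelled points.*

Splitting the privacy budget among the analyses would cost a factor of $p$. Since coverage is simultaneous, analysts may choose among the intervals after seeing them.

### 3.3 Large label spaces

Suppose that $|C(x)|\le s$ for all $x$, and that $\hat\theta$ reads a label only when it lies in $C(x)$. Recode each label as its index in $C(x)$, with one extra symbol for a miss. Theorem 2.1 then applies with $s+1$ in place of $|\mathcal Y|$. For such estimators, tight prediction sets lower the cost of privacy itself.

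## 4 Conclusion

With finite labels and enough public unlabelled data, every prediction-powered estimator can be made private at a logarithmic cost in labels, however large the covariate space. Three questions remain open:

- Can the unlabelled sample be reduced to nearly linear size?
- Can the factor $2t+1$ be made constant in every metric while keeping the overhead logarithmic?
- For which estimators can the private counterpart be computed efficiently?

## References

- Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, Singhal (2026). Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
- Alon, Bassily, Moran (2019). Limits of private learning with access to public data. arXiv:1910.11519.
- Anantharam, Gohari, Kamath, Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
- Angelopoulos, Bates, Fannjiang, Jordan, Zrnic (2023). Prediction-powered inference. *Science* 382.
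- Angelopoulos, Bates, Zrnic, Jordan (2021). Private prediction sets. arXiv:2102.06202.
- Asi, Ullman, Zakynthinou (2023). From robustness to privacy and back. arXiv:2302.01855.
- Bassily, Cheu, Moran, Nikolov, Ullman, Wu (2020). Private query release assisted by public data. arXiv:2004.10941.
- Beimel, Nissim, Stemmer (2013). Private learning and sanitization: pure vs. approximate differential privacy. *APPROX-RANDOM*.
- Csillag, Dall'Antonia, Struchiner, Goedert (2025). Extending prediction-powered inference through conformal prediction. arXiv:2510.16166.
- Dimitrakakis, Nelson, Mitrokotsa, Rubinstein (2014). Robust and private Bayesian inference. *ALT*.
- Erdős, Lovász (1975). Problems and results on 3-chromatic hypergraphs and some related questions. *Infinite and Finite Sets*.
- Fitzsimons (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
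- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Hardt, Talwar (2010). On the geometry of differential privacy. *STOC*.
- Hopkins, Kane, Lovett, Mahajan (2022). Realizable learning is all you need. arXiv:2111.04746.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Mir (2012). Information-theoretic foundations of differential privacy. *Foundations and Practice of Security*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Nikolov (2023). Private query release via the Johnson–Lindenstrauss transform. arXiv:2208.07410.
- Nissim, Raskhodnikova, Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Smith (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
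- Steinke, Steinke (2025). Privately estimating black-box statistics. arXiv:2510.00322.
- Tishby, Pereira, Bialek (1999). The information bottleneck method. *Allerton*.
- Vovk (2020). Conformal e-prediction. arXiv:2001.05989.

## A Theorems and Proofs

Since $q\ge2\cdot10^6n$, we have $R\le q^2$, $a\le q^7$ and $n+Ka\le q^{11}$. Also $\log q\le3\log(50n|\mathcal Y|/\xi)$. Writing $\eta=n/\sqrt a$, we obtain

$$na|\mathcal Y|e^{-\lambda}\le\zeta,\qquad\big((n+Ka)|\mathcal Y|\big)^n\le e^R,\qquad\frac{2n\lambda}{cm}\le\varepsilon,\qquad\eta\le\frac\zeta{2R},\qquad t\le R. \tag{3}$$

### A.1 Proof of Proposition 2.4

Define $f_J$ from $f(\cdot,w)$, and put $h_I=\max_{J\supseteq I}e^{-\lambda|J|}f_J$. Then (1) reads $g_0=\min_Ie^{\lambda|I|}h_I$. Set $g=e^{-2\zeta}\max\{g_0,\zeta\}$.

*Stability.* The function $h_I$ does not depend on the records in $I$, and does not increase as $I$ grows. Let $T$ and $T'$ differ in record $i$, and let $I$ attain the minimum for $T$. Then

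$$g_0(T')\le e^{\lambda(|I|+1)}h_{I\cup\{i\}}(T')=e^{\lambda(|I|+1)}h_{I\cup\{i\}}(T)\le e^\lambda g_0(T).$$

The same inequality follows for $g$. Since $g_0\le h_\emptyset\le e^R$ and $g\ge\zeta e^{-2\zeta}$, we also have $|\log g|\le R$.

*Validity.* Let all $n+k+a$ covariates be exchangeable, with independent uniform labels. Fix $J$ and an injection of $J$ into the pool. The covariates of the modified batch, together with the $k$ comparison points, are again exchangeable. So the sum of $f$ over all labellings of $J$ has mean at most $|\mathcal Y|^{|J|}$. Bounding maxima by sums gives

$$\mathbb Eg_0\le\mathbb Eh_\emptyset\le\sum_J\big(a|\mathcal Y|e^{-\lambda}\big)^{|J|}=\big(1+a|\mathcal Y|e^{-\lambda}\big)^n\le e^\zeta .$$

Hence $\mathbb Eg\le e^{-2\zeta}(e^\zeta+\zeta)\le1$.

*Growth.* On the event of Lemma 2.3, taking $J=I$ in (1) gives $g_0\ge f$, so $\log g\ge\log f-2\zeta$. Off that event, $\log g\ge\log f-2R$. The expected loss is at most $2\zeta+12R\eta^2\le3\zeta$. $\square$

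### A.2 Proof of Proposition 2.5

*Privacy of the ideal release.* A given record enters $T$ with probability $n/m$. Replacing it therefore changes each $G_v$ by at most $n\lambda/m$. By (3), each probability $\mathbb P[V=v\mid S,U_j,\omega]$ changes by a factor of at most $e^\varepsilon$.

Given $(\omega,F,A,W)$, the density of $S$ with respect to $P^m$ is proportional to this probability. Averaging over the records outside the subsample preserves the ratio bound. So $T$ is tilted given $(\omega,F,A,W)$, and likewise given $(\omega,F)$.

*Choice of design.* Let $\Gamma_j$ be the supremum of the values of designs of level $j$. The design with $g\equiv1$ and the bound $\log g\le R$ give $0\le\Gamma_j\le R$. Hence some $j\le K$ has $\Gamma_{j+1}\le\Gamma_j+\zeta$. Fix a design of level $j$ whose value satisfies

$$\Gamma\ge\Gamma_j-\zeta\ge\Gamma_{j+1}-2\zeta, \tag{4}$$

and put $k=ja$.

We may assume that $A$ takes finitely many values. Indeed, the left side of (2) is a supremum over finite quantizations of $A$, and quantizing does not increase the right side.

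*The reference law.* Let $Q(\cdot\mid Z)$ be the law of $(T,W)$ obtained by ordering $Z$ uniformly at random and giving the first $n$ points uniform labels. Every batch $T$ compatible with $Z$ satisfies

$$Q(T\mid Z)\ge\big((n+k)|\mathcal Y|\big)^{-n}\ge e^{-R}. \tag{5}$$

Given $(F,A,T,Z)$, the order of $W$ is uniform, as it is under $Q$. Define

$$B(F)=\mathbb E\log\frac{\mathbb P(T\mid F,Z)}{Q(T\mid Z)},$$

and define $B(F,A)$ by conditioning on $A$ as well. Then $B(F)$ is the expected Kullback–Leibler divergence of the law of $(T,W)$ given $(F,Z)$ from $Q(\cdot\mid Z)$. Moreover,

$$B(F,A)-B(F)=\mathbb I(A;T\mid F,Z). \tag{6}$$

We use the Gibbs variational formula

$$\log\sum_v\pi(v)e^{x_v}=\max_\nu\big\{\mathbb E_\nu x-\mathrm{KL}(\nu\|\pi)\big\},$$

whose maximum is attained at $\nu\propto\pi e^x$.

*Upper bound on $\Gamma$.* The ideal release attains this maximum, so

$$\Gamma=\mathbb E\log g_{V,U_j}(T,W)-c\,\mathbb E\,\mathrm{KL}\big(\mathbb P_{V\mid S,\bar U,\omega}\,\|\,\pi(\cdot\mid U_j)\big).$$

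Each $g_{v,u}$ has mean at most 1 under $Q(\cdot\mid Z)$. The variational formula, applied given $(F,Z)$, therefore bounds the first term by $B(F)$. The expected divergence is at least $\mathbb I(V;S,\omega\mid\bar U)$. Thus

$$\Gamma\le B(F)-c\,\mathbb I(V;S,\omega\mid\bar U). \tag{7}$$

*Lower bound on $\Gamma_{j+1}$.* For each value of $(F,A)$, define

$$f_{F,A}(T,W)=\frac{\mathbb P(T\mid F,A,Z)}{Q(T\mid Z)},$$

with the value 1 when the conditioning event is null. This is a conformal e-variable of size $k$, and it is at most $e^R$ by (5). Let $g'_{F,A}$ be its stable version from Proposition 2.4, which has size $(j+1)a$.

These functions form a design of level $j+1$. Its outputs are the values of $(V,A)$, its weights are the law of $(V,A)$ given $\bar U$, and it ignores the rest of $U_{j+1}$. In the variational formula, take $\nu$ to be the law of $(V,A)$ given $(S,\bar U,\omega)$. This gives

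$$\begin{aligned}\Gamma_{j+1}&\ge\mathbb E\log g'_{F,A}(T,W,W')-c\,\mathbb I(V,A;S,\omega\mid\bar U)\\&\ge B(F,A)-3\zeta-c\,\mathbb I(V;S,\omega\mid\bar U)-c\,\mathbb I(A;\omega\mid F).\end{aligned} \tag{8}$$

The second line applies Proposition 2.4 given $(\omega,F,A,W)$. It also uses the chain rule and the independence of $A$ and $S$ given $(\omega,F)$. Combining (4), (6), (7) and (8) proves (2). $\square$

### A.3 Proof of Lemma 2.6

Summing out the labels, the covariates of $T$ have a positive density $\psi$ with respect to $\mu^n$. It changes by a factor of at most $e$ when one coordinate changes.

In uniformly random order, $Z$ has density $\mathbb E_\sigma\psi(z_\sigma)$ with respect to $\mu^{n+k}$, where $\sigma:[n]\to[n+k]$ is a uniform injection. This density is positive, so the supports agree.

Let $\sigma'$ be an independent copy of $\sigma$, and let $o$ be the size of the overlap of their ranges. Replacing the shared coordinates in the second factor by independent copies shows that $\mathbb E_z[\psi(z_\sigma)\psi(z_{\sigma'})]\le e^o$. Therefore

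$$1+\chi^2\le\mathbb Ee^o=\sum_i(e-1)^i\,\mathbb E\binom oi\le\sum_i\binom ni\Big(\frac{(e-1)n}{n+k}\Big)^i\le e^{2n^2/k}.$$

So $\chi^2\le4n^2/k$, and the total variation distance is at most $\sqrt{\chi^2}/2\le n/\sqrt k$. $\square$

### A.4 Proof of Theorem 2.1

Fix a finitely supported prior on $\omega=(P,\theta)$. Take the design of Proposition 2.5, with $k=ja$. Let $r$ be the prior risk of $\hat\theta$ for the loss on the right side of (a), (b) or (c), as appropriate. We evaluate $\hat\theta$ on $T$ and the first $N_0$ points of $U_j$. Given $\omega$, these have law $P^n\otimes\mu^{N_0}$, so this copy of $\hat\theta$ has risk $r$.

Let $F_0=(V,U_j)$. Obtain $F_{i+1}$ from $F_i$ by appending the next $n+k$ points of the stream, and call their multiset $Z^\circ$. By the choice of $b$, inequality (2) applies to every $F_i$ with $i\le t$. Lemma 2.6, applied given $(\omega,F_i)$, shows that

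$$(\omega,F_i,Z)\ \text{ and }\ (\omega,F_i,Z^\circ)\ \text{ have the same support and are }\eta\text{-close in total variation.} \tag{9}$$

**Step 1: decoding in case (a).** Write $\mathrm{mmse}(F)=\mathbb E\|\theta-\mathbb E[\theta\mid F]\|^2$. Let $A_u=\sqrt u\,\theta+\gamma$, with $\gamma$ an independent standard Gaussian vector. Put $s=\zeta^{2/3}$ and $F=F_i$.

Comparing with Gaussians centred at the conditional means gives

$$\mathbb I(A_s;\omega\mid F)\le\tfrac s2\,\mathrm{mmse}(F),\qquad\mathbb I(A_s;\theta\mid F,Z,T)\le\tfrac s2\,\mathrm{mmse}(F,Z,T)\le\tfrac s2\,r .$$

By the chain rule and (2),

$$\mathbb I(A_s;\theta\mid F,Z)\le\tfrac s2\big(c\,\mathrm{mmse}(F)+r\big)+5\zeta .$$

The identity of Guo et al. (2005), applied conditionally on $(F,Z)$, states that

$$\mathbb I(A_s;\theta\mid F,Z)=\tfrac12\int_0^s\mathrm{mmse}(A_u,F,Z)\,du .$$

Fix $\theta_0\in\Theta$. By Pinsker's inequality, replacing $A_u$ with $\sqrt u\,\theta_0+\gamma$ changes the joint law by at most $\sqrt u/2$ in total variation. The loss lies in $[0,1]$, so the integrand is at least $\mathrm{mmse}(F,Z)-\sqrt s/2$. Together with (9), this gives

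$$\mathrm{mmse}(F_{i+1})\le c\,\mathrm{mmse}(F_i)+r+\frac{10\zeta}s+\frac{\sqrt s}2+\eta\le c\,\mathrm{mmse}(F_i)+r+11\zeta^{1/3}.$$

Since $c^t\le\xi/4$, the decoder $\mathbb E[\theta\mid F_t]$ has risk at most

$$\frac r{1-c}+c^t+22\zeta^{1/3}\le\frac r{1-c}+\frac{3\xi}4 .$$

**Step 2: decoding in cases (b) and (c).** For integers $s\ge1$, put $\ell_s=d$ in case (b) and $\ell_s=\mathbf 1[d>s\rho]$ in case (c). These losses are symmetric, lie in $[0,1]$, and satisfy

$$\ell_{s+1}(x,z)\le\ell_s(x,y)+\ell_1(y,z).$$

We construct $\Theta$-valued variables $A_i$, generated from $(\omega,F_i)$, such that

$$\mathbb E\,\ell_{2i+1}(A_i,\theta)\le(2i+1)r+i\eta,\qquad\mathbb I(A_i;\omega\mid F_i)\le c^in\log|\mathcal Y|+16\zeta. \tag{10}$$

For $i=0$, take the $n$ points of $U_j$ that follow the first $N_0$, and draw their labels from $P$. Let $A_0$ be $\hat\theta$ evaluated on this batch and the first $N_0$ points. Its risk is $r$. Given $F_0$, it depends on $\omega$ only through $n$ labels, so (10) holds.

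For the induction step, write $F=F_i$. Let $\mathsf K(\cdot\mid F,T,Z)$ be the conditional law of $A_i$, defined arbitrarily on null events, and draw $A'$ from it. Then $(A',F,T,Z)$ and $(A_i,F,T,Z)$ have the same law. Since $\hat\theta$ is generated from $(F,T)$,

$$\mathbb E\,\ell_{2i+3}(A',\theta)\le\mathbb E\,\ell_{2i+2}(A',\hat\theta)+r=\mathbb E\,\ell_{2i+2}(A_i,\hat\theta)+r\le\mathbb E\,\ell_{2i+1}(A_i,\theta)+2r .$$

By data processing and (2),

$$\mathbb I(A';\omega\mid F,Z)\le\mathbb I(A';T\mid F,Z)=\mathbb I(A_i;T\mid F,Z)\le c\,\mathbb I(A_i;\omega\mid F)+5\zeta .$$

Let $\kappa(\cdot\mid\omega,F,Z)$ be the conditional law of $A'$, and draw $A_{i+1}$ from $\kappa(\cdot\mid\omega,F,Z^\circ)$. By (9), this raises the loss by at most $\eta$, which gives the first half of (10).

For the second half, define

$$\nu(\cdot\mid F,Z)=(1-\zeta)\,\mathbb P_{A'\mid F,Z}+\zeta\sum_TQ(T\mid Z)\,\mathsf K(\cdot\mid F,T,Z).$$

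By (5), $\kappa\le(e^R/\zeta)\,\nu$. So $\mathrm{KL}(\kappa\|\nu)$ is a function of $(\omega,F,Z)$ with values in $[0,2R]$. Since $\nu\ge(1-\zeta)\mathbb P_{A'\mid F,Z}$, its mean is at most $\mathbb I(A';\omega\mid F,Z)+2\zeta$.

Replacing $Z$ with $Z^\circ$ raises this mean by at most $2R\eta\le\zeta$. The resulting mean is an upper bound on $\mathbb I(A_{i+1};\omega\mid F_{i+1})$, because $\nu(\cdot\mid F,Z^\circ)$ depends only on $F_{i+1}$. Hence

$$\mathbb I(A_{i+1};\omega\mid F_{i+1})\le c\,\mathbb I(A_i;\omega\mid F_i)+8\zeta .$$

As $c\le1/2$, this completes the induction.

At $i=t$, the information in (10) is at most $\xi^2/4+16\zeta\le\xi^2/2$. The decoder draws its output from the law of $A_t$ given $F_t$ alone. By Pinsker's inequality, its $\ell_{2t+1}$-risk is at most

$$(2t+1)r+t\eta+\xi/2\le(2t+1)r+3\xi/4 .$$

**Step 3: removing the dependence on $\mu$.** Let $\hat G_v$ be the score with the expectation over $W$ replaced by an average over $M$ further public blocks of size $k$. For every value of the public data, $\hat G_v$ has sensitivity at most $n\lambda/m$. By (3), the resulting release is $\varepsilon$-private, and so is any decoder applied to it.

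Condition on $(S,U_j,\omega)$. Let $p$ and $\hat p$ be the laws of the ideal and actual releases, and put $\delta_v=(\hat G_v-G_v)/c$. Then $\mathbb E\delta_v=0$, and Hoeffding's lemma gives $\mathbb Ee^{\delta_v}\le e^{R^2/(2c^2M)}\le e^{\zeta^2/2}$. By Jensen's inequality,

$$\mathbb E\,\mathrm{KL}(p\|\hat p)=\mathbb E\log\sum_vp(v)e^{\delta_v}\le\zeta^2/2 .$$

So the actual release raises the risk by at most $\zeta\le\xi/4$. The number of public points used is at most

$$N_0+n+(K+1)b+MKa=N_0+O(n^2R^5c^{-2}\zeta^{-5}).$$

This is the stated $N$, and it does not depend on the prior.

**Step 4: removing the prior.** The $\varepsilon$-private kernels from the finite set $(\mathcal X\times\mathcal Y)^m\times\mathcal X^N$ to $\Theta$ form a convex, weakly compact set. For each $\omega$, let $\Phi_\omega$ be the left side of the desired inequality minus its right side. This is an affine, lower semicontinuous function of the kernel.

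By Steps 1–3, every finite convex combination of the $\Phi_\omega$ is nonpositive at some kernel. Sion's (1958) minimax theorem allows the minimum over a compact convex set to be exchanged with the maximum over mixtures of finitely many such functions. Hence any finitely many $\Phi_\omega$ are simultaneously nonpositive at some kernel. The sets $\{\Phi_\omega\le0\}$ are closed, so by compactness they all have a common point. This kernel is $\tilde\theta$. $\square$

## B Additional results

### B.1 Proof of Proposition 2.7

Both parts are packing arguments in the manner of Hardt & Talwar (2010).

(a) Let $\mu$ be uniform on $[D]$, and fix a label $0$. For $x\in[D]$ and $y\ne0$, let $P_{x,y}$ give label $y$ to $x$ and label $0$ to every other point. A batch identifies $(x,y)$ unless it misses $x$, which has probability $(1-1/D)^n\le e^{-5}$.

Let $S\sim P_{x,y}^m$, and let $S_0$ be $S$ with all labels set to $0$. The joint law of $S_0$ and the public data does not depend on $(x,y)$. By Markov's inequality, $S$ and $S_0$ differ in at most $4m/D$ records with probability at least $3/4$.

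A private estimator with error at most $1/2$ must therefore output $(x,y)$ on $S_0$ with probability at least $\frac14e^{-4\varepsilon m/D}$. Summing over the $D(|\mathcal Y|-1)$ pairs gives the claim.

(b) Let the labels be constant, and fix $x_0\in\mathcal X$. For $x\ne x_0$, let $P_x$ put mass $5/n$ on $x$ and the rest on $x_0$. A batch misses $x$ with probability at most $e^{-5}$.

If $N\le n/20$, all public points equal $x_0$ with probability at least $3/4$. On the input whose covariates all equal $x_0$, the estimator must then output each $x\ne x_0$ with probability at least $\frac14e^{-\varepsilon m}$. Summing over $x$ gives the claim. $\square$

### B.2 Proof of Corollary 3.1

Choose $\hat y(x)\in C(x)$, arbitrarily if $C(x)$ is empty. The standard prediction-powered estimator adds the average of $\phi(X,\hat y(X))$ over $N_0$ unlabelled points to the average of $\phi(X,Y)-\phi(X,\hat y(X))$ over $n$ labelled ones. It is unbiased, and its mean squared error is at most

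$$\frac{\mathbb E\Delta(X)^2+\mathrm{Err}(C)}n+\frac1{N_0}.$$

Projecting onto $\Theta$ does not increase this error. Now apply Theorem 2.1(a) with $c=1/2$, $\xi=m^{-2}$, $N_0=m^2$ and $n=\lfloor\varepsilon m/(96L)\rfloor\ge\varepsilon m/(192L)$. $\square$

### B.3 Proof of Corollary 3.2

Run all the estimators on each of $s$ independent data sets, clip to $[0,1]$, and take coordinatewise medians. Equip $[0,1]^p$ with the metric $d(\theta,\theta')=\max_i|\theta_i-\theta'_i|/\rho_i$. By Hoeffding's inequality and a union bound, the error exceeds 1 with probability at most $pe^{-s/8}$.

Apply Theorem 2.1(c) to this estimator, which uses $ns$ labels, with $\rho=1$, $c=1/2$ and $\xi=\alpha/2$. If $s$ is a large enough constant multiple of $L_1$, then $t=O(L_2)$ and $(2t+1)pe^{-s/8}\le\alpha/2$. The intervals $\tilde\theta_i\pm(2t+1)\rho_i$ then have the stated coverage. $\square$
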